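# On Geometry and Fast Rates in PAC-Bayes Derandomisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbing a Euclidean linear classifier with Gaussian noise gives a PAC-Bayesian margin bound of order $\log m/m$ in every dimension. We ask which other norms allow this, when the prior and the law of the random weights may be chosen freely. The rate turns out to come very close to characterising Hilbert space. It forces every $n$-dimensional subspace to be within distortion $2^{O(\log^* n)}$ of Euclidean, and we construct a norm with distortion $2^{\Omega(\log^* n)}$ that attains it. For that norm, sub-Gaussian averaging gives no dimension-free bound. We also characterise the norms with rate $m^{-1+o(1)}$, and show that for data in $L_r$, $1<r<2$, the best rate is $m^{-(1-1/r)}$.

## 1 INTRODUCTION

PAC-Bayesian bounds control the risk of a randomised predictor. To apply one to a fixed classifier, we look for a random proxy that reproduces its margins and is close to a prior in Kullback–Leibler divergence. Biggs and Guedj (2022), building on Langford and Shawe-Taylor (2003), reduce this search to one quantity. Their *approximating KL-projection* $\kappa$ is the least divergence of a proxy that preserves each margin with probability $1-\epsilon$.

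The dependence of $\kappa$ on $\epsilon$ decides the rate, because a classifier with no margin errors on $m$ examples receives a bound of roughly $\epsilon+\kappa/m$. For Euclidean norms, Gaussian proxies give $\kappa=O(\log(1/\epsilon))$ in every dimension, and hence the rate $\log m/m$. Biggs and Guedj point out that their framework also admits other kinds of concentration.

Fast rates themselves are common. Large-margin linear classifiers have dimension-free risk $O(\log^2m/m)$ under every norm of non-trivial type, including all $L_r$ norms with $1<r<\infty$ (Bartlett and Shawe-Taylor, 1998; Gurvits, 2001). So *under which norms can random weights prove such a bound?*

**Contributions and structure.** Section 2 defines the cost of derandomising a norm. The later sections relate the best dimension-free rate, at a fixed margin, to the geometry of the data space $X$. Here $d(n)$ is the largest Euclidean distortion of an $n$-dimensional subspace.

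| Rate | Geometry | Section |
|---|---|---|
| $o(1)$ | if and only if $X$ embeds in some $L_r$, $1<r\le2$ | 3 |
| $\Theta(m^{-(1-1/r)})$ | when $X=L_r$, $1<r<2$ | 3 |
| $O(m^{-\rho})$, $\rho>1/2$ | only if $d(n)$ is polylogarithmic | 4 |
| $m^{-1+o(1)}$ | if and only if $X$ embeds in $L_1$ and $d(n)=(\log n)^{o(1)}$ | 4 |
| $O(\log m/m)$ | only if $d(n)=2^{O(\log^*n)}$, and this is sharp | 5 |

The last line is our main result. The lower bounds cover every data-free prior and every posterior on linear classifiers. The upper bounds use unbiased proxies within the framework of Biggs and Guedj.

**Notation.** $X$ is an infinite-dimensional real normed space, and $E$ is a finite-dimensional subspace with unit ball $B_E$ and dual $E^*$. Embeddings are linear and isomorphic. For a distribution $\mathcal D$ on $B_E\times\{\pm1\}$, write $L_{\mathcal D}(u)=\mathbb P(y\langle u,x\rangle\le0)$ and $L_{\mathcal D}(P)=\mathbb E_{u\sim P}L_{\mathcal D}(u)$. We call $\mathcal D$ *$\gamma$-separable* if some $w\in B_{E^*}$ has $y\langle w,x\rangle\ge\gamma$ almost surely. Throughout, $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$.

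Let $d(n)$ be the supremum, over $\dim E\le n$, of the least $D$ for which some Euclidean norm satisfies $\|x\|\le|x|\le D\|x\|$ on $E$. If the $\sigma_j$ are independent uniform signs and the $x_j$ span at most $N$ dimensions, then

$$\mathbb E\Big\|\sum_j\sigma_jx_j\Big\|\le d(N)\Big(\sum_j\|x_j\|^2\Big)^{1/2}.\tag{1}$$

The iterated binary logarithm is $\log^*$. Constants $c,C$ may change between lines. The classical facts (F1)–(F6) are stated in Appendix A.

## 2 THE COST OF A NORM

**Technical overview.** A posterior that classifies well must send the noise in the data to small values, except with probability $\epsilon$. If we give that noise rare jumps at many scales, the posterior has little variance available at each scale. Away from Hilbert space, a weight vector of such small variance must carry a great deal of information about the target. Our constructions use the same mechanism in reverse: they spread the variance of the proxy over so many scales that large jumps are rare at each.

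**Related work.** Livni and Moran (2020) show that PAC-Bayes bounds cannot prove the learnability of thresholds, a class with no margin. Margin learnability in Banach spaces is studied by Gurvits (2001), Mendelson and Schechtman (2004) and Ashlagi et al. (2026). Andoni et al. (2023) study the communication needed to estimate $\langle w,x\rangle$ with constant failure probability, mainly for symmetric norms.

Two results on other problems are the closest models for ours. Andoni et al. (2018) prove that norms with small distance sketches embed in $\ell_s$ for $s<1$, which parallels Theorem 1. Johnson and Naor (2010) prove that the Johnson–Lindenstrauss property forces $d(n)\le2^{2^{O(\log^*n)}}$, and give an example with inverse-Ackermann distortion. Theorem 4 has the same shape, with upper and lower bounds that match up to the constant in the exponent.

### 2.1 Two minimax costs

For linear predictors, the projection of Biggs and Guedj is

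$$\kappa(w,P_0;\gamma,\epsilon)=\inf\Big\{\mathrm{KL}(P,P_0):\sup_{x\in B_E}\mathbb P_{u\sim P}\big(\langle u-w,x\rangle>\gamma/2\big)\le\epsilon\Big\}.$$

**Definition 1.** With $P_0,P$ ranging over distributions on $E^*$, set

$$\kappa_X(\gamma,\epsilon)=\sup_E\,\inf_{P_0}\,\sup_{w\in B_{E^*}}\kappa(w,P_0;\gamma,\epsilon),$$

$$\lambda_X(\gamma,\epsilon)=\sup_E\,\inf_{P_0}\,\sup_{\gamma\text{-separable }\mathcal D}\,\inf\{\mathrm{KL}(P,P_0):L_{\mathcal D}(P)\le\epsilon\}.$$

An error of $u$ implies $\langle u-w,-yx\rangle\ge\gamma$, so $\lambda_X\le\kappa_X$. Proxies pass to subspaces by extending $w$ and restricting $u$.

These costs translate into rates in both directions. By Theorem 1 of Biggs and Guedj (2022), with probability $1-\delta$ every $w\in B_{E^*}$ with no empirical $\gamma$-margin errors has risk

$$O\Big(\epsilon+\frac{\kappa_X(\gamma,\epsilon)+\log(m/\delta)}m\Big).$$

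Conversely, whenever the small-kl PAC-Bayes bound holds and has value at most $B<1/2$, the posterior satisfies $L_{\mathcal D}(P)\le B$ and $\mathrm{KL}(P,P_0)\le-m\log(1-B)\le2mB$. Certifying $B$ for all $E$ and all $\gamma$-separable data therefore requires $\lambda_X(\gamma,B)\le2mB$. In particular, the rate $\log m/m$ corresponds to cost $O(\log(1/\epsilon))$, and the rate $m^{-1+o(1)}$ to cost $\epsilon^{-o(1)}$.

### 2.2 Tools for lower bounds

**Lemma 1.** *Let $Z$ take finitely many values. To each value $z$ attach a $\gamma$-separable $\mathcal D_z$ and a Borel set $G_z\subset E^*$. Suppose that $L_{\mathcal D_z}(P)\le\epsilon$ implies $P(G_z)\ge\pi$, and that $\mathbb P(u\in G_Z)\le e^{-M}$ for every fixed $u$. Then $\lambda_X(\gamma,\epsilon)\ge\pi M-\log2$.*

*Proof.* For any prior, some $z$ has $P_0(G_z)\le e^{-M}$. Data processing gives $\mathrm{KL}(P,P_0)\ge P(G_z)\log(1/P_0(G_z))-\log2$. ∎

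Put $t=(1-\gamma)/(1+\gamma)$. For a unit vector $z$ and a symmetric random $Y\in B_E$, let $\mathcal D(z,Y)$ be the law of $((z+tY)/(1+t),+1)$. A functional norming $z$ separates it with margin $\gamma$. By symmetry,

$$\mathbb P\big(t|\langle u,Y\rangle|\ge\langle u,z\rangle\big)\le2L_{\mathcal D(z,Y)}(u).\tag{2}$$

Let $\Phi(s)=\min(s,s^2)$, and define the norm

$$K_M(\xi)=\min\{\|\xi'\|_1+\sqrt M\|\xi''\|_2:\xi=\xi'+\xi''\}.$$

The first claim below is the easy half of a theorem of Montgomery-Smith (1990).

**Lemma 2.** *For $\xi\in\mathbb R^n$, $\mathbb P(\langle\xi,\sigma\rangle>K_M(\xi))\le e^{-M/2}$. If $\sum_j\Phi(|\xi_j|/s)\le M$, then $K_M(\xi)\le2Ms$.*

*Proof.* For the first claim, apply Hoeffding's inequality to $\xi''$. For the second, let $\xi'$ hold the entries exceeding $s$ in magnitude. Then $\|\xi'\|_1\le Ms$ and $\|\xi''\|_2^2\le Ms^2$. ∎

### 2.3 A proxy for subspaces of $L_1$

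The next lemma combines a change of density in the style of Maurey (1974) with biased signs, which Biggs and Guedj use for output weights.

**Lemma 3.** *Let $J:E\to\ell_1^n$ satisfy $\|x\|\le\|Jx\|_1\le D\|x\|$. Fix $N$, and let $a\ge3D\sup\mathbb E\|\sum_{j\le N}\sigma_jx_j\|$, the supremum being over $x_j\in B_E$. There are distributions $\mu_w$ on $E^*$, for $w\in B_{E^*}$, such that:*

1. *$\mu_0$ is symmetric, $\mu_w$ has mean $w$, and $|d\mu_w/d\mu_0-1|\le\|w\|$. Hence $\mathrm{KL}(\mu_w,\mu_0)\le\|w\|^2$.*
2. *For $x\in B_E$, $v\sim\mu_w$ and $\zeta=\langle v,x\rangle$, the law of $|\zeta|$ does not depend on $w$, and $\mathbb E\min(\zeta^2,a|\zeta|)\le2a^2/N$.*

*Proof.* For $q\in\mathbb R_+^n$ let $F(q,x)=\sum_i(Jx)_i^2/(|(Jx)_i|+q_i)$, with $0/0=0$. This is continuous, and convex and decreasing in $q$.

Given a random $x\in B_E$, let $f_1,\dots,f_N$ be independent copies of $Jx$, and put $q_i=\mathbb E(\sum_jf_{ji}^2)^{1/2}$. By (F5), $\sum_iq_i\le a/2$. By exchangeability and Jensen's inequality,

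$$q_i=N\,\mathbb E\frac{f_{1i}^2}{(\sum_jf_{ji}^2)^{1/2}}\ge N\,\mathbb E\frac{f_{1i}^2}{|f_{1i}|+q_i}.$$

So $\mathbb EF(q,x)\le a/N$. The minimax theorem now gives a single $q$, of sum at most $a/2$, with $F(q,x)\le a/N$ on all of $B_E$. Increase it to be strictly positive with sum $a$.

By Hahn–Banach, $w=J^*h$ with $\|h\|_\infty\le\|w\|$. To sample from $\mu_w$, choose $i$ with probability $q_i/a$ and output $\pm(a/q_i)J^*e_i$, where the sign has mean $h_i$. Part 1 is immediate. For part 2,

$$\mathbb E\min(\zeta^2,a|\zeta|)\le2a\,\mathbb E\frac{\zeta^2}{|\zeta|+a}=2aF(q,x).\qquad∎$$

## 3 NORMS OF FINITE COST

We first determine when any dimension-free bound is available. Beating random guessing at a single margin already gives polynomial cost at all margins.

**Theorem 1.** *The following are equivalent:*

1. *$\lambda_X(\gamma,\epsilon)<\infty$ for some pair $(\gamma,\epsilon)$;*
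2. *$\kappa_X(\gamma,\epsilon)<\infty$ for every pair;*
3. *$X$ embeds in an $L_r$ space for some $r\in(1,2]$.*

*In that case $\kappa_X(\gamma,\epsilon)\le C\gamma^{-p}\epsilon^{1-p}$, where $p=r/(r-1)$ and $C=C(X,r)$.*

*Proof.* (2)⇒(1) holds because $\lambda_X\le\kappa_X$.

(3)⇒(2). By (F3), Lemma 3 applies with $a=CN^{1/r}$. As in Schapire et al. (1998), we average independent draws. Take $k=\lceil4a/\gamma\rceil$ draws from $\mu_w$ for the proxy, and from $\mu_0$ for the prior. The divergence is at most $k$.

Split each $\zeta$ at magnitude $a$. Chebyshev's inequality for the small parts and Markov's for the large parts give

$$\mathbb P\Big(\Big|\sum_{j\le k}(\zeta_j-\mathbb E\zeta_j)\Big|>2a\Big)\le\frac{2k}N+\frac{4k}N.$$

For $N=\lceil(C'/(\gamma\epsilon))^p\rceil$ this is at most $\epsilon$. Also $2a/k\le\gamma/2$ and $k\le\epsilon N$, which gives the stated bound.

(1)⇒(3). Suppose first that $X$ contains every $\ell_1^n$ with distortion at most $1/\gamma$. Then there are $x_1,\dots,x_n\in B_X$ for which the uniform distribution $\mathcal D_\sigma$ on the pairs $(x_j,\sigma_j)$ is $\gamma$-separable for every $\sigma$. Fix $\epsilon'\in(\epsilon,1/2)$ and let $G_\sigma=\{u:L_{\mathcal D_\sigma}(u)\le\epsilon'\}$. By Markov's and Hoeffding's inequalities, Lemma 1 applies with $\pi=1-\epsilon/\epsilon'$ and $M=2n(1/2-\epsilon')^2$. This contradicts (1) for large $n$. So the second alternative of (F1) holds, with some $r$ and $S$.

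We verify the criterion (F2). Take non-zero $x_i,y_j$ with

$$\sum_i|\langle u,x_i\rangle|^r\le\nu(u)^r:=\sum_j|\langle u,y_j\rangle|^r\quad\text{for all }u.$$

Put $A^r=\sum_i\|x_i\|^r$ and $B^r=\sum_j\|y_j\|^r$. Let $Z=x_i/\|x_i\|$ with probability $\|x_i\|^r/A^r$. Let $Y=\sum_j\theta_jy_j$ with independent $r$-stable $\theta_j$, and take $\mathcal D_z=\mathcal D(z,Y/\|Y\|)$.

Set $\beta=(1-2\epsilon)/4$. The variable $\langle u,Y\rangle$ has the law of $\nu(u)\theta_1$, and $\theta_1$ has density at most $1/2$. Hence the events $|\langle u,Y\rangle|<\beta\nu(u)$ and $\|Y\|>SB/\beta$ each have probability at most $\beta$. By (2), any $P$ with $L_{\mathcal D_z}(P)\le\epsilon$ gives mass at least $2\beta$ to

$$G_z=\{u:\langle u,z\rangle>t\beta^2\nu(u)/(SB)\}.$$

Since $\mathbb E|\langle u,Z\rangle|^r\le\nu(u)^r/A^r$, we have $\mathbb P(u\in G_Z)\le(SB/(t\beta^2A))^r$. Lemma 1 therefore bounds $A/B$ independently of the vectors. ∎

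For example, data in $\ell_r$ with $r>2$ have infinite cost, because $\ell_r$ lacks cotype 2. For $r<2$, the polynomial dependence on $\epsilon$ cannot be improved.

**Theorem 2.** *Let $X=L_r[0,1]$ with $1<r<2$, and let $p=r/(r-1)$. For $\gamma\le1/4$ and $\epsilon\le1/24$,*

$$c_r\gamma^{-p}\epsilon^{1-p}-\log2\le\lambda_X(\gamma,\epsilon)\le\kappa_X(\gamma,\epsilon)\le C_r\gamma^{-p}\epsilon^{1-p}.$$

*Proof.* Only the lower bound remains. Work in $E=\ell_r^n$. Let $y$ have independent symmetric coordinates with $\mathbb P(|y_j|\ge s)=\min\{1,\delta\Phi(1/s)\}$, for a $\delta>0$ chosen below. Integrating gives $\mathbb E|y_j|^r<\delta b^r$, where $b$ depends only on $r$. Put

$$x=n^{-1/r}\Big(2\gamma\sigma+\frac y{2b\delta^{1/r}}\Big),\qquad w=n^{-1/p}\sigma.$$

For large $n$, the law of large numbers gives $\|x\|_r\le1$ and $\langle w,x\rangle\ge\gamma$ with probability at least $1-\epsilon$. Let $\mathcal D_\sigma$ be the law of $(x,+1)$ conditioned on this event.

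Suppose $L_{\mathcal D_\sigma}(u)\le2\epsilon$, and set $\tau=4\gamma b\delta^{1/r}\langle u,\sigma\rangle$. Then $\mathbb P(\langle u,y\rangle\le-\tau)\le3\epsilon$, so $\tau>0$. Lévy's inequality gives $\mathbb P(\max_j|u_jy_j|\ge\tau)\le12\epsilon$. By independence,

$$\sum_j\mathbb P(|u_jy_j|\ge\tau)\le-\log(1-12\epsilon)\le17\epsilon<1.$$

Thus $\sum_j\Phi(|u_j|/\tau)\le M:=17\epsilon/\delta$. With $\delta=(137b\gamma\epsilon)^p$, Lemma 2 gives $K_M(u)\le2M\tau<\langle u,\sigma\rangle$. Lemmas 1 and 2, with $\pi=1/2$, now give $\lambda_X\ge M/4-\log2$. ∎

Optimising $\epsilon$ shows that the best certificate for large $m$ has order $1/(\gamma m^{1/p})$. This is polynomially worse than the true risk.

## 4 NEARLY FAST RATES

For a general norm, the test used in Theorem 2 leads to two inequalities between cost and distortion.

**Lemma 4.** *Let $X$ have cotype 2 and fix $\gamma$. There is $C=C(X,\gamma)$ with the following property. If $\epsilon\le1/C$, $k\ge\max\{\lambda_X(\gamma,\epsilon),\log(1/\epsilon)\}$, $N\ge2$ and $Ck\epsilon\log N\le1$, then*

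$$\text{(i)}\quad d(N)^2\le Ck,\qquad\qquad\text{(ii)}\quad d(N)^2\le\frac{Ck}{\log(1/\epsilon)}\,d\big(e^{Ck^3}\big)^2.$$

**Proof outline.** We take vectors $x_j$ witnessing $d(N)$, and use their sum with random signs as the signal. Heavy-tailed noise controls the large values of $\langle u,x_j\rangle$ over all $O(\log N)$ scales at once, which gives (i). The remaining values are bounded, so a short random sum of the $x_j$ already has Gaussian deviations under $u$. The norm of that sum depends only on low-dimensional distortion, which gives (ii). The proof is in Appendix B.

**Theorem 3.** *If $\lambda_X(\gamma,\epsilon)=O(\epsilon^{-\alpha})$ for some $\gamma$ and $0<\alpha<1$, then $d(n)^2=O((\log n)^{\alpha/(1-\alpha)})$. Moreover, the following are equivalent:*

1. *$\lambda_X(\gamma,\epsilon)\le\epsilon^{-o(1)}$ as $\epsilon\to0$, for some $\gamma$;*
2. *$\kappa_X(\gamma,\epsilon)\le\epsilon^{-o(1)}$ as $\epsilon\to0$, for every $\gamma$;*
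3. *$X$ embeds in an $L_1$ space and $d(n)=(\log n)^{o(1)}$.*

*Proof.* By Theorem 1 and (F3), finite cost gives cotype 2 and an embedding in $L_1$. Lemma 4(i), with $k=C\epsilon^{-\alpha}$ and $\epsilon^{1-\alpha}=c/\log n$, proves the first statement. Letting $\alpha\to0$ gives (1)⇒(3). The implication (2)⇒(1) is immediate.

Assume (3). Let $L$ be a power of two in $[\epsilon^{-2},2\epsilon^{-2}]$, and let $N=16^L$. By (1), Lemma 3 applies with $a=\sqrt{AN}$ and $A=9D^2d(N)^2$. Set $k=\lceil CA\gamma^{-2}\log(2/\epsilon)\rceil$. Both $A$ and $k$ are $\epsilon^{-o(1)}$, so $L\ge6kA/\epsilon$ for small $\epsilon$.

For $L<j\le2L$, draw $n_j=k4^j/L$ independent vectors $v_{ji}\sim\mu_{2^{-j}w}$, and put

$$u=\frac1k\sum_j2^{-j}\sum_{i\le n_j}v_{ji}.$$

The prior is the case $w=0$. The mean of $u$ is $w$, and the divergence is at most $\sum_jn_j4^{-j}=k$.

Fix $x\in B_E$, and discard $\zeta_{ji}=\langle v_{ji},x\rangle$ when $|\zeta_{ji}|>2^j$. Since $2^j\le a$, the probability of discarding anything is at most

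$$\frac kL\,\mathbb E\sum_j4^j\mathbf 1\{|\zeta|>2^j\}\le\frac{4k}{3L}\,\mathbb E\min(\zeta^2,a^2)\le\frac{3kA}L\le\frac\epsilon2.$$

By Lemma 3, the discarded part of $\zeta_{ji}$ has mean at most $2^{-j}\mathbb E|\zeta|\mathbf 1\{|\zeta|>2^j\}\le2A4^{-j}$ in magnitude. The total bias is therefore at most $2A/L\le\gamma/4$.

The retained summands of $\langle u,x\rangle$ are bounded by $1/k$ and have total variance at most $2A/k$. By Bernstein's inequality, their sum exceeds its mean by $\gamma/4$ with probability at most $e^{-ck\gamma^2/A}\le\epsilon/2$. Hence $\kappa_X(\gamma,\epsilon)\le k$. ∎

## 5 THE GAUSSIAN RATE

We can now say how far from Euclidean a norm may be while keeping the rate $\log m/m$.

**Theorem 4.**

*(a) If $\lambda_X(\gamma,\epsilon)=O(\log(1/\epsilon))$ for some $\gamma$, then $d(n)\le2^{O(\log^*n)}$.*

*(b) There is a normed space $X$ with $d(n)\ge c\,2^{(\log^*n)/2}$ such that, for all $\gamma$ and $\epsilon$,*

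$$\kappa_X(\gamma,\epsilon)\le C\,2^{\log^*(1/\gamma)}\,\frac{\log(1/\epsilon)}{\gamma^2}.$$

*Proof of (a).* By Theorem 1, $X$ has cotype 2. For large $N$, apply Lemma 4(ii) with $\epsilon=(\log N)^{-2}$ and $k=C\log(1/\epsilon)$. This gives

$$d(N)\le C\,d\big(\exp(C(\log\log N)^3)\big).$$

Applying it twice gives $d(N)\le C^2d(\log_2N)$ for all large $N$. Iterating at most $\log^*N$ times proves the claim. ∎

**Proof outline for (b).** Each weight vector is a sum of levels. Level $l$ may have Euclidean norm $2^{l/2}$, but its entries are about as small as the reciprocal of a tower of height $l$. Low levels are encoded by averages of signs. High levels are encoded by sparse noise spread over more than $1/\epsilon$ scales. Whatever $\epsilon$ is, only three levels lie between these regimes, and they can be merged into a low level at the cost of a constant factor. The proof is in Appendix C.

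**Relation to sub-Gaussian derandomisation.** The shape of this proxy changes with $\epsilon$. It cannot be replaced by averages of one well-concentrated proxy.

**Theorem 5.** *Suppose that every $E\subset X$ has a prior $P_0$ and proxies $P_w$ of mean $w$ with $\mathrm{KL}(P_w,P_0)\le k$ and $\mathrm{Var}_{P_w}\langle u,x\rangle\le V$, for all $w\in B_{E^*}$ and $x\in B_E$. If $k$ and $V$ do not depend on $E$, then $d(n)$ is bounded.*

*Proof.* Averaging and Chebyshev's inequality make $\kappa_X$ finite, so $X$ has cotype 2. Given vectors $x_j$, let $w_\sigma$ norm $\sum_j\sigma_jx_j$. Draw $u\sim P_{w_\sigma}$, and set $\xi_j=\langle u,x_j\rangle$ and $s=\langle\xi,\sigma\rangle/\|\xi\|_2$, with $0/0=0$.

For fixed $u$ we have $\mathbb E_\sigma e^{s^2/4}\le\sqrt2$. The Donsker–Varadhan inequality then gives $\mathbb Es^2\le4(k+1)$. By Cauchy–Schwarz,

$$\mathbb E\Big\|\sum_j\sigma_jx_j\Big\|=\mathbb E\langle\xi,\sigma\rangle\le2\Big((k+1)(1+V)\sum_j\|x_j\|^2\Big)^{1/2}.$$

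So $X$ also has type 2, and (F4) applies. ∎

Sub-Gaussian, sub-exponential and finite-variance averaging are thus dimension-free only for norms equivalent to a Euclidean one. By Theorem 4(b), the general approximating projection reaches the same rate in $m$ on a strictly larger class.

## 6 CONCLUSION

The rate that random weights can certify is governed by distance to Hilbert space. Any polynomial improvement on $m^{-1/2}$ requires polylogarithmic distortion, and the largest distortion compatible with $\log m/m$ is $2^{\Theta(\log^*n)}$.

Our lower bounds concern the KL divergence to data-free priors on linear classifiers. They do not cover data-dependent priors or non-linear proxies. Indeed, whenever $\kappa_X$ is finite, the median of independent proxies has cost logarithmic in $1/\epsilon$. Theorem 2 shows that in $L_r$ no distribution on weights can imitate it.

We have not determined whether the exact bound $O(\gamma^{-2}\log(1/\epsilon))$, required at all margins simultaneously, forces bounded distortion. Theorem 4(b) comes within a factor $2^{\log^*(1/\gamma)}$ of a counterexample.

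## References

- A. Andoni, J. Błasiok and A. Filtser. Communication complexity of inner product in symmetric normed spaces. *ITCS*, 2023.
- A. Andoni, R. Krauthgamer and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 2018.
- Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
- P. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*, 1998.
- F. Biggs and B. Guedj. On margins and derandomisation in PAC-Bayes. *AISTATS*, 2022.
- J. Bretagnolle and D. Dacunha-Castelle. Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. *Ann. Sci. École Norm. Sup.*, 1969.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
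- L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. *Theoret. Comput. Sci.*, 2001.
- W. Johnson and A. Naor. The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite. *Discrete Comput. Geom.*, 2010.
- S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.*, 1972.
- J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2003.
- R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Lindenstrauss and A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.*, 1968.
- R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
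- S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Ann. Probab.*, 2004.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.
- M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 1996.
- N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. *Ark. Mat.*, 1979.

## A CLASSICAL RESULTS

A space has *type* $r$ if $(\mathbb E\|\sum\sigma_jx_j\|^2)^{1/2}\le T(\sum\|x_j\|^r)^{1/r}$ for all finite families. It has *cotype* 2 if $(\sum\|x_j\|^2)^{1/2}\le T'(\mathbb E\|\sum\sigma_jx_j\|^2)^{1/2}$. For (F1), (F3), Lévy's inequality and the contraction principle, see Ledoux and Talagrand (1991).

**(F1)** (Maurey–Pisier.) Either $X$ contains every $\ell_1^n$ with distortion arbitrarily close to 1, or there are $r\in(1,2)$ and $S$ such that $\mathbb E\|\sum\theta_jy_j\|\le S(\sum\|y_j\|^r)^{1/r}$ for all finite families. Here the $\theta_j$ are independent with characteristic function $e^{-|s|^r}$.

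**(F2)** (Lindenstrauss and Pełczyński, 1968.) $X$ embeds in an $L_r$ space if there is a $C$ with this property: whenever finite families satisfy $\sum|\langle u,x_i\rangle|^r\le\sum|\langle u,y_j\rangle|^r$ for all $u\in X^*$, they satisfy $\sum\|x_i\|^r\le C\sum\|y_j\|^r$.

**(F3)** For $1<r\le2$, an $L_r$ space has type $r$ and cotype 2, and embeds in an $L_1$ space. Every finite-dimensional subspace of $L_1$ embeds in some $\ell_1^n$ with distortion at most 2.

**(F4)** The Euclidean distortion of $E$ is at most the product of its type 2 and cotype 2 constants (Kwapień, 1972). Up to a universal factor, the type 2 constant is attained on $\dim E$ vectors (Tomczak-Jaegermann, 1979).

**(F5)** In any normed space, $\mathbb E\|\sum\sigma_jx_j\|^2\le2(\mathbb E\|\sum\sigma_jx_j\|)^2$ (Latała and Oleszkiewicz, 1994).

**(F6)** (Talagrand, 1996.) Let $Y$ be a sum of independent centred vectors in $B_E$, and let $v=\sup_{w\in B_{E^*}}\mathbb E\langle w,Y\rangle^2$. With probability at least $1-\epsilon$,

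$$\|Y\|\le C\big(\mathbb E\|Y\|+\sqrt{v\log(1/\epsilon)}+\log(1/\epsilon)\big).$$

## B PROOF OF LEMMA 4

Write $d=d(N)$ and $n=2N$. Constants depend only on $X$ and $\gamma$.

**Step 1: an extremal system.** By (F4) and (F5), some $E$ of dimension at most $N$ contains $z_1,\dots,z_N$ with $\sum\|z_i\|^2=N$ and $\mathbb E\|\sum\sigma_iz_i\|\ge cd\sqrt N$. Replace each $z_i$ by $n_i=\lceil\|z_i\|^2\rceil$ copies of $z_i/\sqrt{n_i}$. By Jensen's inequality and (F5), the expectation falls by a factor of at most $\sqrt2$. Padding with zeros, we obtain $x_1,\dots,x_n\in B_E$ with

$$\mathbb E\Big\|\sum_j\sigma_jx_j\Big\|\ge8a,\qquad a:=c_0d\sqrt n.$$

Steps 2–4 use only the weaker lower bound $2a$.

**Step 2: the test.** Condition $\sigma$ on $\|\sum\sigma_jx_j\|\ge a$. This event has probability at least $1/8$, by (F5) and the Paley–Zygmund inequality. Let $z_\sigma$ be the normalised sum. Set $M=20k$, write $\xi_j=\langle u,x_j\rangle$, and define

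$$G_\sigma=\{u:\langle\xi,\sigma\rangle>K_M(\xi)\}.$$

By Lemma 2, $\mathbb P(u\in G_\sigma)\le8e^{-10k}$ for every $u$. Consequently:

> (∗) No symmetric $Y\in B_E$ can have the property that $L_{\mathcal D(z_\sigma,Y)}(u)\le2\epsilon$ implies $u\in G_\sigma$, for all such $\sigma$ and all $u$.

Otherwise Lemma 1, with $\pi=1/2$, would give $\lambda_X\ge5k-\frac12\log8-\log2>k$.

We will choose symmetric vectors $Y_1,Y_2$ and a radius $b$. Let $Y$ be $Y_1/2$ or $Y_2/b$ with equal probability, replaced by zero when it leaves $B_E$. Consider any $u$ with $L_{\mathcal D(z_\sigma,Y)}(u)\le2\epsilon$. By (2), $\langle u,z_\sigma\rangle>0$. Put $\tau=2\langle\xi,\sigma\rangle/(ta)$, so that $\tau\ge2\langle u,z_\sigma\rangle/t$. Then (2) gives

$$\mathbb P\big(\|Y_1\|\le2,\ |\langle u,Y_1\rangle|\ge\tau\big)\le8\epsilon,\tag{3}$$

$$\mathbb P\big(\|Y_2\|\le b,\ |\langle u,Y_2\rangle|\ge b\tau/2\big)\le8\epsilon.\tag{4}$$

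**Step 3: large coordinates.** Let $\beta=8M/(ta)$ and $\delta=64\epsilon/M$. Take $Y_1=\sum_jy_jx_j$, with independent symmetric $y_j\in[-1,1]$ satisfying

$$\mathbb P(|y_j|\ge s)=\min\{1,\delta\Phi(\beta/s)\},\qquad0<s\le1.$$

Since $1/\beta\le a\le n$, integration gives $\mathbb Ey_j^2\le2\delta\beta^2\log(en)$. By (1) and the hypothesis of the lemma,

$$\mathbb E\|Y_1\|\le d\sqrt{n\,\mathbb Ey_1^2}\le C'\sqrt{k\epsilon\log N}\le1/2.$$

Condition on $j$ being the first index with $|y_j\xi_j|\ge\tau$, and on $y_j$. The other coefficients remain independent and symmetric, and are stochastically no larger in magnitude. By contraction, $R=Y_1-y_jx_j$ has conditional expected norm at most $1/2$. So with conditional probability at least $1/4$, we have both $\|R\|\le1$ and $y_j\xi_j\langle u,R\rangle\ge0$. The event in (3) then occurs.

It follows that $\mathbb P(\max_j|y_j\xi_j|\ge\tau)\le32\epsilon$. By independence, $\sum_j\mathbb P(|y_j\xi_j|\ge\tau)\le64\epsilon<1$, that is,

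$$\sum_{j:\,|\xi_j|\ge\tau}\Phi(\beta|\xi_j|/\tau)\le M.$$

By Lemma 2, these coordinates have $K_M$-norm at most $2M\tau/\beta=\langle\xi,\sigma\rangle/2$.

**Step 4: small coordinates, and (i).** Define

$$v=\frac1{n\tau^2}\sum_{j:\,|\xi_j|<\tau}\xi_j^2\le1,\qquad v_0=\frac{(tc_0d)^2}{64M}.$$

The remaining coordinates have $K_M$-norm at most $\tau\sqrt{Mnv}$. When $v\le v_0$, this is at most $\langle\xi,\sigma\rangle/4$. Therefore

$$v\le v_0\ \Longrightarrow\ u\in G_\sigma.\tag{5}$$

If $v_0\ge1$, this contradicts (∗), with $Y_2=0$. So $v_0<1$, which is (i).

**Step 5: removing a low-dimensional part.** We use a refinement argument in the style of Frieze and Kannan (1999). Define $U:\mathbb R^n\to E$ by $Ue_j=x_j$. For a partition of $[n]$, let $\Pi$ be the orthogonal projection onto vectors constant on its cells. Start with a single cell.

Suppose some $w\in B_{E^*}$ has $\|(I-\Pi)U^*w\|_2^2>n/k$. Refine the partition according to the value of $\langle w,x_j\rangle$, using at most $5\sqrt k$ intervals of length $1/(2\sqrt k)$. The new projection satisfies $\|(I-\Pi')U^*w\|_2^2\le n/(4k)$. Hence some unit vector $f$ in the range of $\Pi'-\Pi$ has $\|Uf\|^2\ge n/(4k)$.

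The vectors $f$ from successive refinements are orthonormal. Comparing with a Euclidean norm on $E$ gives $\sum_f\|Uf\|^2\le d^2n$. By (i), the process stops within $4kd^2\le Ck^2$ steps, with $H\le e^{Ck^3}$ cells.

Let $\bar x_j$ be the mean of the vectors in the cell of $j$. These means span at most $H$ dimensions, so $\mathbb E\|\sum\sigma_j\bar x_j\|\le d(H)\sqrt n$. If $d(H)\sqrt n>4a$, then (ii) already holds.

Otherwise, replace each $x_j$ by $(x_j-\bar x_j)/2$. The new vectors lie in $B_E$ and have $\mathbb E\|\sum\sigma_jx_j\|\ge2a$, so Steps 2–4 apply to them. They also satisfy

$$\frac1n\sum_j\langle w,x_j\rangle^2\le\frac1k\quad\text{for all }w\in B_{E^*}.\tag{6}$$

**Step 6: a short sum, and (ii).** Let $s=\lfloor\frac16\log(1/\epsilon)\rfloor$, $g=\lceil\max\{k,1/v_0\}\rceil$ and $h=sg$. Then $c\log^2(1/\epsilon)\le h\le Ck^2$. Take $Y_2=\sum_{i\le h}\sigma_i'x_{J_i}$, with fresh signs and independent uniform indices. By (1), (6) and (F6), $\|Y_2\|\le b:=Cd(h)\sqrt h$ with probability at least $1-\epsilon$.

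Suppose $v>v_0$. The variables $\sigma_i'\xi_{J_i}\mathbf 1\{|\xi_{J_i}|<\tau\}/\tau$ are symmetric, bounded by 1, and have variance $v$. A block of $g$ of them has variance $gv\ge1$ and fourth moment at most $4(gv)^2$. By Paley–Zygmund, the block sum is at least $\sqrt{gv}/2$ with probability at least $e^{-3}$. All $s$ blocks do this with probability at least $\sqrt\epsilon$.

The terms with $|\xi_{J_i}|\ge\tau$ have a conditionally symmetric sum. Hence

$$\mathbb P\big(\|Y_2\|\le b,\ \langle u,Y_2\rangle\ge\tau\sqrt{shv_0}/2\big)\ge\sqrt\epsilon/2-\epsilon>8\epsilon.$$

If $shv_0\ge b^2$, this violates (4). Every $u$ under consideration would then have $v\le v_0$, and (5) would contradict (∗). So $sv_0<Cd(h)^2$, which gives (ii). ∎

## C PROOF OF THEOREM 4(b)

The space below is, up to equivalence, an Orlicz sequence space. Representing such norms by independent random variables goes back to Bretagnolle and Dacunha-Castelle (1969).

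**Step 1: the norm.** Let $B_0=1$, $B_{l+1}=4^{B_l}$ and $b_l=2^l/B_l$, so that $b_{l+1}\le b_l/2$. For finitely supported sequences, define

$$\|x\|=\sup\Big\{\sum_{l\ge0}\langle w^l,x\rangle:\ \sum_l2^{-l}\|w^l\|_2^2\le1,\ \ \|w^l\|_\infty\le b_l\Big\}.$$

Then $\|x\|\ge\|x\|_2$ and $\|e_i\|\le2$. It suffices to treat $E=\mathbb R^n$. There the admissible sums $\sum_lw^l$ form a compact convex symmetric set, which is therefore $B_{E^*}$.

Let $N_l=B_l^2/2^l$. For a sign vector $\sigma$ on $N_l$ coordinates, choosing $w^l=b_l\sigma$ gives $\|\sigma\|\ge2^{l/2}\sqrt{N_l}$. By (1), $d(N_l)\ge2^{l/2-1}$. Since $\log^*N_{l+1}\le l+O(1)$, the distortion claim follows.

**Step 2: a bound on the data.** Let $\varphi_l(s)=\min(2^ls^2,b_l|s|)$ and $\varphi=\sum_l\varphi_l$. For $x\in B_E$, put $S=\sum_i\varphi(x_i)$. We claim $S\le1$.

Let $w^l$ be $2^lx$ with its entries clipped to $[-b_l,b_l]$. Then $\sum_l2^{-l}\|w^l\|_2^2\le\sum_l\langle w^l,x\rangle=S$. If $S>1$, the family $w^l/\sqrt S$ is admissible and gives $\|x\|\ge\sqrt S>1$, a contradiction.

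For $0<|s|\le1$, let $j(s)=\max\{l:|s|\le1/B_l\}$. Summing geometric series gives

$$2^{j(s)}s^2\le\varphi(s)\le6\cdot2^{j(s)}s^2.$$

Let $0<\eta\le1$. If $j(\eta s)=j(s)+i$ with $i\ge2$, then $1/\eta>B_{j(s)+i}/B_{j(s)+1}\ge B_{i-1}$. So in all cases $i\le1+\log^*(1/\eta)$, and

$$\sum_i\varphi(\eta x_i)\le12\eta^2\,2^{\log^*(1/\eta)}.$$

Take $\eta$ to be the largest power of $1/2$ with $192\eta\,2^{\log^*(1/\eta)}\le\gamma$. Then

$$\sum_i\varphi(\eta x_i)\le\eta\gamma/16\qquad(x\in B_E).\tag{7}$$

Maximality first gives $\eta\ge c\gamma^2$, and then $\eta\ge c\gamma2^{-\log^*(1/\gamma)}$. Set

$$k=\frac{4\log(2/\epsilon)}{\eta\gamma},\qquad\theta=\eta k.$$

It remains to construct a proxy of divergence $O(k)$.

**Step 3: merging three levels.** Let $l_0$ be the largest $l$ with $k2^l\ge B_l^2$. Then $B_{l_0+1}^2\ge k$, so $B_{l_0+2}\ge k$ and

$$B_{l_0+3}\ge4^k\ge6k/\epsilon.\tag{8}$$

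Given an admissible decomposition of $w$, add levels $l_0+1,l_0+2,l_0+3$ into level $l_0$. Afterwards $\|w^{l_0}\|_\infty\le2b_{l_0}$, and Cauchy–Schwarz gives $\sum_l2^{-l}\|w^l\|_2^2\le15$.

We replace each remaining entry $v=w_i^l$ by an independent variable $\zeta=\zeta_i^l$ of mean $v$, and set $u_i=\sum_l\zeta_i^l$. The prior is the case $w=0$. Each entry will cost at most $k2^{-l}v^2$, so the total divergence is at most $15k$.

**Step 4: levels $l\le l_0$.** Let $n_l=\lceil k2^l/B_l^2\rceil\le2k2^l/B_l^2$. Take $\zeta$ to be $2b_l$ times the average of $n_l$ independent signs of mean $v/(2b_l)$. The divergence is at most $n_lv^2/(4b_l^2)\le k2^{-l}v^2$. Hoeffding's lemma and the bound $|\zeta-v|\le4b_l$ give

$$\log\mathbb Ee^{\theta x_i(\zeta-v)}\le\min\Big\{\frac{2\theta^2x_i^2b_l^2}{n_l},\ 4\theta b_l|x_i|\Big\}\le4k\varphi_l(\eta x_i).\tag{9}$$

**Step 5: levels $l\ge l_0+4$.** Put $V=2^l/k$ and $L=\log_2(B_l/B_{l-1})\ge B_{l-1}$. Let $s_j=2^jB_{l-1}/k$ for $1\le j\le L$.

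Under the prior, $\zeta$ is symmetric, has $\mathbb P(|\zeta|=s_j)=V/(Ls_j^2)$, and is otherwise zero. These probabilities sum to at most $k2^l/(3B_{l-1}^2)<1$, and the variance is $V$. The same bound is summable in $l$, so each $u_i$ is almost surely a finite sum.

Under the proxy, multiply the density by $1+v\zeta/V$. This is non-negative because $b_ls_L=V$. It gives mean $v$ and divergence at most $v^2/V=k2^{-l}v^2$, and it leaves the law of $|\zeta|$ unchanged.

Let $\bar\zeta=\zeta\mathbf 1\{\theta|x_i\zeta|\le1\}$. A geometric sum and (8) give

$$\mathbb P(\bar\zeta\ne\zeta)\le\frac{4V}{3L}\min\Big\{\theta^2x_i^2,\frac{k^2}{B_{l-1}^2}\Big\}\le\frac{3k}L\varphi_{l-1}(\eta x_i)\le\frac\epsilon2\varphi_{l-1}(\eta x_i).\tag{10}$$

The mean of $\bar\zeta$ lies between $0$ and $v$, and equals $v$ when $\eta|x_i|\le1/B_l$. Hence $\theta|x_i(\mathbb E\bar\zeta-v)|\le k\varphi_l(\eta x_i)$.

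Also, $\bar\zeta=0$ unless $\eta|x_i|\le1/B_{l-1}$. Hence $\mathbb E(\theta x_i\bar\zeta)^2\le2k\varphi_{l-1}(\eta x_i)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain

$$\log\mathbb Ee^{\theta x_i(\bar\zeta-v)}\le k\varphi_l(\eta x_i)+2k\varphi_{l-1}(\eta x_i).\tag{11}$$

**Step 6: combining the levels.** Fix $x\in B_E$. By (7) and (10), no variable is truncated except with probability $\epsilon/2$.

Let $R$ be $\langle u-w,x\rangle$ computed from the truncated variables. Summing (9) and (11) over coordinates and levels, and using (7) and Fatou's lemma, gives $\log\mathbb Ee^{\theta R}\le k\eta\gamma/4$. Therefore

$$\mathbb P(R>\gamma/2)\le e^{-k\eta\gamma/4}=\epsilon/2.$$

So $\mathbb P(\langle u-w,x\rangle>\gamma/2)\le\epsilon$, and

$$\kappa_X(\gamma,\epsilon)\le15k\le C\,2^{\log^*(1/\gamma)}\gamma^{-2}\log(1/\epsilon).\qquad∎$$
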